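# Metric subregularity of subsmooth constraint systems: no-gap conditions of second and higher order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=g-F$ act between Banach spaces, where $g$ is strictly differentiable at a solution $\bar x$ of $0\in G(x)$, and the graph of $F$ is closed and is convex or merely subsmooth. Leaving aside the strongly subregular case, we give for each order $r>1$ a sufficient condition and a necessary condition for the metric subregularity of $G$ at $(\bar x,0)$. They differ only in the strictness of one inequality. Among perturbations with zero Lipschitz modulus at $\bar x$, the sufficient condition characterizes stability under those of size $o(\|x-\bar x\|^r)$, and its margin is the exact radius of subregularity for those of order $r$. For $r=2$ it contains the sufficient condition of Ngai and Tinh for smooth-convex systems, and it covers systems of infinite curvature for which their condition fails.

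**Key Words.** Metric subregularity, error bound, subsmooth set, higher order condition, radius theorem.

**AMS subject classifications.** 47H04, 49J53, 90C31

## 1 Introduction

Let $G:X\rightrightarrows Y$ be a multifunction between Banach spaces with $0\in G(\bar x)$. One calls $G$ *metrically subregular* at $(\bar x,0)$, with constant $\tau>0$, if
$$d(x,G^{-1}(0))\le\tau\, d(0,G(x))\quad\text{for all $x$ near }\bar x. \tag{1}$$
Distances to the empty set are infinite. If, in addition, $\bar x$ is isolated in $G^{-1}(0)$, then $G$ is *strongly metrically subregular* at $(\bar x,0)$.

Estimate (1) underlies multiplier rules, exact penalties and convergence proofs. Unlike metric regularity and strong subregularity, it can be destroyed by a perturbation with zero derivative (see [7]). First order data therefore do not always decide it.

Gfrerer [9] obtained second order conditions for systems $g(x)\in C$ with $C$ closed and convex. Ngai and Tinh [16, Theorem 13] extended them to
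$$0\in G(x):=g(x)-F(x), \tag{2}$$
with $g$ smooth and $F$ a closed convex multifunction. Their sufficient condition assumes that the contingent derivative of $G$ is subregular, and it uses uniform inner second order approximations of $\operatorname{gph}F$. Their necessary condition assumes bounded curvature along critical directions. It is proved with a special approximation for which the tested expression is identically zero.

Later work includes second and higher order sufficient conditions for finite unions of polyhedra [3, 11], and sequential conditions of pseudo-normality type [2, 3, 14]. Camacho [4] studies the modulus of $C^2$ convex inequality systems through second order data. For subsmooth multifunctions, Zheng and Ng [18] characterize subregularity by first order conditions imposed at all nearby solutions. Radius theorems for first order perturbations are given in [6, 12].

Our purpose is to find the exact condition of every order $r>1$ for (2), when $g$ is strictly differentiable at $\bar x$, $\operatorname{gph}F$ is closed and subsmooth, and $G$ is not strongly subregular. The condition has two ingredients. The first is a number $\gamma_r$, computed from normals to $\operatorname{gph}F$ at points where the residual is $O(\|x-\bar x\|^r)$. The second, called $(T_r)$, asks for one sequence with such residuals, or two when the critical cone is a line. Theorem 8 shows that
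$$(T_r)\text{ and }\gamma_r>0\ \Longrightarrow\ G\text{ is subregular}\ \Longrightarrow\ (T_r)\text{ and }\gamma_r\ge0 .$$
It also shows that, for subregular $G$, the number $\gamma_r$ is the exact radius of subregularity for perturbations of order $r$ with zero Lipschitz modulus at $\bar x$. Nothing is assumed about curvature or about the contingent derivative.

The sufficient condition of [16] is a special case with $r=2$ (Proposition 12), and the extension is strict (Example 15). For $C^r$ mappings on a Hilbert space, no test based on $F$ and the derivatives of $g$ at $\bar x$ up to order $r$ can certify more (Corollary 13). Theorem 11 is a relative version for certain systems that degenerate along a set of solutions. Unions of polyhedra need not be subsmooth, so the nonconvex cases of [2, 3, 11] are not covered.

Several ideas come from earlier work. Testing regularity on a horn-shaped set goes back to Kuo's study of sufficiency of jets [13], and higher order scalings of coderivative sequences appear in [10]. The sign test is related to pseudo-normality and to [16, Proposition 7]. The destabilizing perturbations follow the pattern of [9] and [16, Theorem 1].

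Section 2 proves an auxiliary result on error bounds. Section 3 applies it to (2) and prepares the dual estimates. Section 4 contains the main results.

## 2 Error bounds on Banach spaces

We use Ekeland's principle [8] in the following form. Let $\phi$ be continuous and bounded below on a complete metric space, let $p_0$ be a point and let $\beta>0$. Then some $p$ satisfies $\phi(p)+\beta d(p,p_0)\le\phi(p_0)$ and minimizes $\phi+\beta d(\cdot,p)$. Open balls are written $B(x,\delta)$, and $T(S,\bar x)$ is the contingent cone.

Let $X$ be a Banach space, $f:X\to[0,\infty)$ continuous, $S=f^{-1}(0)$ and $\bar x\in S$. We say that $f$ has an *error bound* at $z\in S$ with constant $\kappa$ if $d(\cdot,S)\le\kappa f$ near $z$. We assume a weak form of approximate convexity [15]: for each $\varepsilon>0$ there is $\delta>0$ such that
$$f((1-s)x+sx')\le2[(1-s)f(x)+sf(x')]+\varepsilon s(1-s)\|x-x'\| \tag{3}$$
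for all $x,x'\in B(\bar x,\delta)$ and $s\in[0,1]$. Put
$$\mathcal C_f:=\{u:\ f(\bar x+t_nu_n)=o(t_n)\text{ for some }t_n\downarrow0,\ u_n\to u\}.$$

A set $Z\ni\bar x$ is *tangent to a closed subspace* $M$ at $\bar x$ if $d(z-z',M)=o(\|z-z'\|)$ as $z,z'\to\bar x$ in $Z$. Subsets of a $C^1$ submanifold with tangent space $M$ are examples. For such a set,
$$d(z+w,Z)\ge d(w,M)-o(\|w\|)\quad\text{as }Z\ni z\to\bar x,\ w\to0, \tag{4}$$
because only points $z'\in Z$ with $\|z'-z\|\le2\|w\|$ affect the left side. Two vectors are *separated modulo* $M$ if their classes in $X/M$ are nonzero and are not positive multiples of each other.

**Theorem 1** *Let $f$ satisfy (3), and let $Z\subset S$ be closed with $\bar x\in Z$. Suppose that, for some $\kappa,\delta>0$, $f$ has an error bound with constant $\kappa$ at each point of $(S\setminus Z)\cap B(\bar x,\delta)$.*

*(i). Let $Z=\{\bar x\}$, with $\bar x$ not isolated in $S$. If $f$ has no error bound at $\bar x$, then $\mathcal C_f=\mathbb Ru$ and $T(S,\bar x)=\mathbb R_+u$ for some unit vector $u$.*

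*(ii). If $Z$ is tangent to $M$ at $\bar x$ and $T(S,\bar x)$ contains two vectors separated modulo $M$, then $f$ has an error bound at $\bar x$.*

*Proof.* Take $\bar x=0$. For $x\notin Z$ put $\psi(x)=d(x,S)/d(x,Z)\in[0,1]$. We first show, by an approximate projection argument as in [18], that near $0$
$$\psi(x)<1\ \Longrightarrow\ d(x,S)\le8\kappa f(x). \tag{5}$$

Shrink $\delta$ so that (3) holds with $\varepsilon=1/(4\kappa)$. Let $\|x\|<\delta/2$ and $\psi(x)<1$. Ekeland's principle gives $z\in S$ with
$$\|x-z\|<d(x,Z),\qquad \|x-z\|\le\|x-z'\|+\tfrac13\|z'-z\|\quad(z'\in S).$$
Then $z\notin Z$ and $\|z\|<\delta$. For $x_s=z+s(x-z)$, the second inequality and the triangle inequality give $\frac23s\|x-z\|\le\frac43\|x_s-z'\|$. Hence, for small $s>0$,
$$\tfrac s2\|x-z\|\le d(x_s,S)\le\kappa f(x_s)\le2\kappa sf(x)+\tfrac s4\|x-z\|.$$
This proves (5).

Next, let $\Gamma_n\subset X\setminus Z$ be connected sets with
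$$\sup_{x\in\Gamma_n}\Big(\|x\|+\frac{f(x)}{d(x,Z)}\Big)\to0. \tag{6}$$
By (5), $\psi(\Gamma_n)\subset[0,\frac12)\cup\{1\}$ for large $n$. Since $\psi$ is continuous,
$$\text{for large $n$, either $\psi=1$ on all of $\Gamma_n$ or $\psi<1$ on all of $\Gamma_n$.} \tag{7}$$

Suppose now that $f$ has no error bound at $0$. By (5) there are $x_n\to0$ with
$$t_n:=d(x_n,Z)>0,\qquad\psi(x_n)=1,\qquad f(x_n)=o(t_n).$$

(i). Write $\hat a=a/\|a\|$. Consider nonzero $a_n,b_n\to0$ with $f(a_n)=o(\|a_n\|)$, $f(b_n)=o(\|b_n\|)$ and $\psi(a_n)<1=\psi(b_n)$. We claim that
$$\hat a_n+\hat b_n\to0. \tag{8}$$
Otherwise $\|\hat a_n+\hat b_n\|\ge4\beta>0$ along a subsequence. A point $p=(1-s)\hat a_n+s\hat b_n$, $s\in[0,1]$, satisfies
$$\|p-\tfrac12(\hat a_n+\hat b_n)\|\le|1-2s|\le\|p\|,$$
so $\|p\|\ge\beta$. Let $s_n=\min\{\|a_n\|,\|b_n\|\}$, and let $\Gamma_n$ be the polygonal path through $a_n,s_n\hat a_n,s_n\hat b_n,b_n$. By (3), $f(x)/\|x\|\to0$ uniformly on the two radial segments. On the middle segment, $f=o(s_n)$ and $\|x\|\ge\beta s_n$. Thus (6) holds, contradicting (7). This proves (8).

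Take any $p_k\to0$ in $S\setminus\{0\}$. Applying (8) to subsequences gives $\hat p_k+\hat x_n\to0$ as $k,n\to\infty$. Hence $(\hat x_n)$ is Cauchy, with a limit $-u$, and $\hat p_k\to u$. Since $(p_k)$ was arbitrary, $T(S,0)=\mathbb R_+u$. Also $\pm u\in\mathcal C_f$.

For a unit vector $v\in\mathcal C_f$, choose $c_n\to0$ with $\hat c_n\to v$ and $f(c_n)=o(\|c_n\|)$. If $\psi(c_n)<1$ infinitely often, (8) for $(c_n,x_n)$ gives $v=u$. Otherwise (8) for $(p_n,c_n)$ gives $v=-u$.

(ii). Write $|w|=d(w,M)$, and scale the two given vectors so that $|u_1|=|u_2|=1$. Then $|u_1-u_2|>0$. Write $x_n=z_n+t_nv_n$ with $z_n\in Z$ and $\|v_n\|\le2$. Set
$$s_0=\frac1{2(3+\max_i\|u_i\|)},\qquad m_{i,n}=\min_{s_0\le s\le1}|(1-s)v_n+su_i|.$$
Suppose that both $m_{1,n}$ and $m_{2,n}$ tend to $0$. Then $|\alpha_{i,n}v_n+u_i|\to0$ for some $\alpha_{i,n}\ge0$, so $\alpha_{i,n}|v_n|\to1$. This gives $|u_1-u_2|\le|\alpha_{1,n}-\alpha_{2,n}|\,|v_n|+o(1)\to0$, which is false. We may therefore assume $m_{i,n}\ge\beta>0$ for one fixed $i$.

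Choose $p_n\in S$ and $\tau_n\downarrow0$ with $p_n/\tau_n\to u_i$. Pass to a subsequence of $(x_n)$ for which $\|z_n\|+t_n=o(\tau_n)$. Then $w_n:=(p_n-z_n)/\tau_n\to u_i$. Let $\Gamma_n$ be the polygonal path through $p_n$, $z_n+t_nw_n$, $x_n$.

The first segment consists of the points $z_n+sw_n$ with $t_n\le s\le\tau_n$. There, uniformly, $f=o(s)$ by (3) and $d(\cdot,Z)\ge s/2$ by (4).

The second segment consists of the points $z_n+t_n((1-s)v_n+sw_n)$, $s\in[0,1]$, where $f=o(t_n)$ by (3). For $s\le s_0$ they lie within $t_n/2$ of $x_n$, so $d(\cdot,Z)\ge t_n/2$. For $s\ge s_0$, (4) gives $d(\cdot,Z)\ge(\beta-o(1))t_n$.

Thus (6) holds. Since $\psi(p_n)=0$ and $\psi(x_n)=1$, this contradicts (7). □

## 3 First order conditions for the metric subregularity

Let $X,Y$ be Banach spaces, with the sum norm on $X\times Y$. For a closed set $E$, let $N(E,e)$ be the Clarke normal cone. It is the polar of the Clarke tangent cone, which is a closed convex subcone of $T(E,e)$. If a continuous convex function $\Phi$ has a local minimum on $E$ at $e$, then $0\in\partial\Phi(e)+N(E,e)$. These facts are in [5, Section 2.4].

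From now on $G=g-F$ and
$$\bar x\in S:=G^{-1}(0),\qquad E:=\operatorname{gph}F,\qquad \bar e:=(\bar x,g(\bar x)).$$
The next two assumptions hold throughout the rest of the paper.

**Assumption 1.** *The mapping $g$ is strictly differentiable at $\bar x$, with derivative $A$.*

**Assumption 2.** *The set $E$ is closed and subsmooth at $\bar e$ in the sense of [1]: for each $\varepsilon>0$,*
$$\langle e^*,e'-e\rangle\le\varepsilon\|e^*\|\,\|e'-e\| \tag{9}$$
*for all $e,e'\in E$ sufficiently near $\bar e$ and all $e^*\in N(E,e)$.*

Closed convex graphs satisfy (9) with $\varepsilon=0$. All statements are local, so we may take $g$ Lipschitz on $X$, with constant $\ell$. Then $\operatorname{gph}G$ and $S$ are closed. Unless another point is named, "subregular" means metrically subregular at $(\bar x,0)$.

The contingent derivative $CG:=CG(\bar x,0)$ has the closed graph
$$T(\operatorname{gph}G,(\bar x,0))=\{(u,v):(u,Au-v)\in T(E,\bar e)\}.$$
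The *critical cone* is $\mathcal C:=CG^{-1}(0)$.

**Theorem 2** *Let $Z\subset S$ be closed with $\bar x\in Z$. Suppose that $G$ is metrically subregular, with a common constant, at $(z,0)$ for all $z\in S\setminus Z$ near $\bar x$. Then $G$ is subregular in each of the following cases.*

*(i). $Z=\{\bar x\}$, the point $\bar x$ is not isolated in $S$, and $\mathcal C\subset T(S,\bar x)$ if $\mathcal C$ is a line.*

*(ii). $Z$ is tangent to $M$ at $\bar x$, and $T(S,\bar x)$ contains two vectors separated modulo $M$.*

The next lemma reduces this to Theorem 1. Inequality (10) in its proof is a known property of subsmooth sets; we include the argument.

**Lemma 3** *The continuous function $f(x):=d((x,g(x)),E)$ has zero set $S$ and satisfies (3). Moreover $f\le d(0,G(\cdot))$, and for each $x$ there is $(x',y')\in\operatorname{gph}G$ with*
$$\|x-x'\|+\|y'\|\le2(1+\ell)f(x).$$

*Proof.* The zero set and the upper bound are immediate. For the last assertion, take $(x',z')\in E$ within $2f(x)$ of $(x,g(x))$ and put $y'=g(x')-z'$.

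To prove (3), fix $\varepsilon\in(0,1/24]$. Let $e_0,e_1\in E$ be near $\bar e$ and $e_s=(1-s)e_0+se_1$. Ekeland's principle gives a point $e\in E$ that minimizes $\|e_s-\cdot\|+\frac13\|\cdot-e\|$ on $E$, with $\rho:=\|e_s-e\|\le\|e_s-e_0\|$. If $\rho>0$, there is $e^*\in N(E,e)$ with $\|e^*\|\le\frac43$ and $\langle e^*,e_s-e\rangle\ge\frac23\rho$. By (9),
$$\rho\le2\varepsilon[(1-s)\|e_0-e\|+s\|e_1-e\|]\le2\varepsilon[2s(1-s)\|e_0-e_1\|+\rho].$$
Hence
$$d(e_s,E)\le8\varepsilon s(1-s)\|e_0-e_1\|. \tag{10}$$

For $x_0,x_1$ near $\bar x$, choose $e_i\in E$ within $\frac32f(x_i)$ of $(x_i,g(x_i))$. Put $x_s=(1-s)x_0+sx_1$, $m=(1-s)f(x_0)+sf(x_1)$ and $\Delta=s(1-s)\|x_0-x_1\|$. Since $g-A$ is $\varepsilon$-Lipschitz near $\bar x$,
$$\|(x_s,g(x_s))-e_s\|\le\tfrac32m+2\varepsilon\Delta.$$
Also $s(1-s)\|e_0-e_1\|\le(1+\ell)\Delta+\frac32m$. With (10), these give $f(x_s)\le2m+(10+8\ell)\varepsilon\Delta$. □

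*Proof of Theorem 2.* By Lemma 3, $\mathcal C_f=\mathcal C$. Subregularity at $(z,0)$ with constant $\tau$ gives an error bound for $f$ at $z$ with constant $2(1+\ell)\max\{1,\tau\}$. Conversely, an error bound for $f$ at $\bar x$ implies (1). Now apply Theorem 1. □

**Definition 4** *A sequence $(x_n,y_n,x_n^*,y_n^*)$ is singular if $(x_n,y_n)\to(\bar x,0)$ in $\operatorname{gph}G$ and*
$$(x_n^*,y_n^*)\in N\big(E,(x_n,g(x_n)-y_n)\big),\qquad\|y_n^*\|=1,\qquad\|x_n^*+A^*y_n^*\|\to0.$$

The following lemma adapts the arguments of [16, Proposition 7 and Lemma 3] to moving right-hand sides.

**Lemma 5** *Let $(x_n,y_n)\to(\bar x,0)$ in $\operatorname{gph}G$, let $b_n\to0$ in $Y$, and put $\rho_n=\|y_n-b_n\|$.*

*(i). If $(x_n,y_n,x_n^*,y_n^*)$ is singular, $\rho_n>0$ and $\liminf\langle y_n^*,y_n-b_n\rangle/\rho_n>0$, then $d(x_n,G^{-1}(b_n))/\rho_n\to\infty$.*

*(ii). Suppose that $d(x_n,G^{-1}(b_n))>k_n\rho_n$, where $k_n\to\infty$ and $k_n\rho_n\to0$. Then there is a singular sequence $(x_n',y_n',x_n^*,y_n^*)$, defined for large $n$, with*
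$$\|x_n'-x_n\|\le k_n\rho_n,\qquad\|y_n'-b_n\|\le\rho_n,\qquad\langle y_n^*,y_n'-b_n\rangle>0.$$

*Proof.* (i). Otherwise, along a subsequence, there are $p_n\in G^{-1}(b_n)$ with $\|p_n-x_n\|=O(\rho_n)$. The points $(x_n,g(x_n)-y_n)$ and $(p_n,g(p_n)-b_n)$ of $E$ are then $O(\rho_n)$ apart. The normals are bounded, so (9) yields
$$\langle x_n^*,p_n-x_n\rangle+\langle y_n^*,g(p_n)-g(x_n)\rangle+\langle y_n^*,y_n-b_n\rangle\le o(\rho_n).$$
The first two terms add up to $\langle x_n^*+A^*y_n^*,p_n-x_n\rangle+o(\rho_n)=o(\rho_n)$. This contradicts the hypothesis.

(ii). Ekeland's principle gives $(x_n',y_n')\in\operatorname{gph}G$ that satisfies the first two inequalities and minimizes
$$\|y-b_n\|+k_n^{-1}(\|x-x_n'\|+\|y-y_n'\|) \tag{11}$$
on $\operatorname{gph}G$. Since $x_n'\notin G^{-1}(b_n)$, we have $y_n'\ne b_n$.

Let $\ell_n\to0$ be Lipschitz constants of $g-A$ near $x_n'$, and put $\lambda_n(x,z)=g(x_n')+A(x-x_n')-z$. For $k_n\ge2$ consider the convex function
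$$\Phi_n(x,z)=\|\lambda_n(x,z)-b_n\|+k_n^{-1}\|\lambda_n(x,z)-y_n'\|+(k_n^{-1}+2\ell_n)\|x-x_n'\|.$$
Near $e_n:=(x_n',g(x_n')-y_n')$ it majorizes (11) evaluated at $y=g(x)-z$, with equality at $e_n$. So $\Phi_n$ has a local minimum on $E$ at $e_n$. Therefore
$$(-A^*w_n^*-v_n^*,\,w_n^*)\in N(E,e_n),$$
where $\|v_n^*\|\le k_n^{-1}+2\ell_n$ and $w_n^*$ is within $k_n^{-1}$ of a unit functional norming $y_n'-b_n$. Thus $\|w_n^*\|\to1$ and $\langle w_n^*,y_n'-b_n\rangle>0$. Dividing this normal by $\|w_n^*\|$ gives $(x_n^*,y_n^*)$. □

The last assertion of [16, Theorem 13] assumes that $S$ is tangentiable and has a locally compact tangent cone; [16, Proposition 11] assumes reflexivity instead. An iteration removes these hypotheses. For related tangential results, see [17].

**Proposition 6** *If $G$ is subregular with constant $\tau$, then $\mathcal C\subset T(S,\bar x)$, and $d(u,\mathcal C)\le\tau\|v\|$ for all $(u,v)\in\operatorname{gph}CG$.*

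*Proof.* Take $t_n\downarrow0$ and $(u_n,v_n)\to(u,v)$ with $t_nv_n\in G(\bar x+t_nu_n)$. There are points $p_n=\bar x+t_na_n\in S$ with $\|a_n-u\|\le\tau\|v\|+o(1)$. For $v=0$ this is the first assertion.

Put $e_n=(p_n,g(p_n))=\bar e+t_n(a_n,Aa_n)+o(t_n)$. The distance from $e_n-\bar e$ to the Clarke tangent cone of $E$ at $\bar e$ equals
$$\sup\{\langle e^*,e_n-\bar e\rangle:\ e^*\in N(E,\bar e),\ \|e^*\|\le1\},$$
which is $o(t_n)$ by (9). Hence $d((a_n,0),\operatorname{gph}CG)\to0$.

So for each $\eta>0$ there is $(u',v')\in\operatorname{gph}CG$ with $\|u'-u\|\le\tau\|v\|+\eta$ and $\|v'\|\le\eta$. Iterating with $\eta/2,\eta/4,\dots$ produces a Cauchy sequence in $\operatorname{gph}CG$. Its limit $(\bar u,0)$ satisfies $\|\bar u-u\|\le\tau\|v\|+(1+\tau)\eta$. Let $\eta\downarrow0$. □

## 4 Second and higher order characterizations of the metric subregularity

Fix a real number $r>1$. Let $Z\subset S$ be closed with $\bar x\in Z$. When $Z$ is not mentioned, it is $\{\bar x\}$, so that $d(x,Z)=\|x-\bar x\|$.

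**Definition 7** *A singular sequence is $r$-critical (relative to $Z$) if $x_n\notin Z$ and $\|y_n\|=O(d(x_n,Z)^r)$. Put*
$$\gamma_r(Z):=\inf\ \liminf_{n\to\infty}\frac{-\langle y_n^*,y_n\rangle}{d(x_n,Z)^r},\qquad\gamma_r:=\gamma_r(\{\bar x\}),$$
*where the infimum is over all $r$-critical sequences and $\inf\emptyset=+\infty$.*

A sequence $x_n\to\bar x$ with $x_n\neq\bar x$ is *$r$-feasible* if $d(0,G(x_n))=O(\|x_n-\bar x\|^r)$. Its *direction* is the limit of $(x_n-\bar x)/\|x_n-\bar x\|$, when this exists. We use the following condition.

$(T_r)$ *There is an $r$-feasible sequence. If $\mathcal C$ is a line, each of its two unit vectors is the direction of such a sequence.*

Let $\mathcal H(Z)$ consist of the Lipschitz mappings $h:X\to Y$ that vanish on $Z$ and have strict derivative zero at $\bar x$. Set
$$|h|_{r,Z}:=\limsup_{x\to\bar x,\ x\notin Z}\frac{\|h(x)\|}{d(x,Z)^r}.$$
For $Z=\{\bar x\}$ we write $\mathcal H$ and $|h|_r$.

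**Theorem 8** *Let Assumptions 1 and 2 hold, let $r>1$, and suppose that $G$ is not strongly subregular.*

*1. If $(T_r)$ holds and every $r$-critical sequence satisfies*
$$\liminf_{n\to\infty}\frac{\langle y_n^*,y_n\rangle}{\|x_n-\bar x\|^r}<0, \tag{12}$$
*then $G$ is subregular and $\gamma_r>0$. Moreover, for each $c\in[0,\gamma_r)$, and for no $c>\gamma_r$, there are $\tau,\delta>0$ such that*
$$d(x,G^{-1}(b))\le\tau\,d(b,G(x))\quad\text{whenever }\|x-\bar x\|<\delta,\ \|b\|\le c\|x-\bar x\|^r. \tag{13}$$

*2. If $G$ is subregular, then $(T_r)$ holds and $\gamma_r\ge0$. The latter means that every $r$-critical sequence satisfies*
$$\limsup_{n\to\infty}\frac{\langle y_n^*,y_n\rangle}{\|x_n-\bar x\|^r}\le0.$$

*3. If $G$ is subregular, then so is $G+h$ for every $h\in\mathcal H$ with $|h|_r<\gamma_r$. If also $\gamma_r<\infty$, then $G+h$ fails to be subregular for some $h\in\mathcal H$ with $|h|_r=\gamma_r$.*

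*4. The hypotheses of part 1 hold if and only if $G+h$ is subregular for every $h\in\mathcal H$ with $|h|_r=0$.*

The proof rests on two lemmas, which we state for general $Z$.

**Lemma 9** *Let $c\ge0$. Suppose that $\liminf\langle y_n^*,y_n\rangle/d(x_n,Z)^r<-c$ for every $r$-critical sequence relative to $Z$. Then for each $m>0$ there are $\tau,\delta>0$ such that*
$$d(x,G^{-1}(b))\le\tau\|y-b\|$$
*whenever $x\in B(\bar x,\delta)\setminus Z$, $y\in G(x)$, $\|y\|\le m\,d(x,Z)^r$ and $\|b\|\le c\,d(x,Z)^r$. In particular, $G$ is metrically subregular, with a common constant, at $(z,0)$ for all $z\in S\setminus Z$ near $\bar x$.*

*Proof.* Otherwise there are $x_n\to\bar x$, $y_n$ and $b_n$ that satisfy these restrictions and have $d(x_n,G^{-1}(b_n))>n\|y_n-b_n\|$. Put $t_n=d(x_n,Z)$ and $k_n=\min\{n,t_n^{(1-r)/2}\}$. Then $k_n\to\infty$ and $k_n\|y_n-b_n\|=o(t_n)$.

The singular sequence from Lemma 5(ii) has $d(x_n',Z)/t_n\to1$ and $\|y_n'\|=O(t_n^r)$, so it is $r$-critical. But $\langle y_n^*,y_n'\rangle>-\|b_n\|\ge-ct_n^r$, a contradiction.

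For the last assertion take $m=1$, $b=0$ and $z\in(S\setminus Z)\cap B(\bar x,\delta)$. Every $x$ near $z$ satisfies $\|x-z\|\le d(x,Z)^r$. Let $y\in G(x)$. If $\|y\|\le d(x,Z)^r$, then $d(x,S)\le\tau\|y\|$. Otherwise $d(x,S)\le\|x-z\|<\|y\|$. So $\max\{1,\tau\}$ is a common constant. □

**Lemma 10** *(i). If $c\ge0$ and $c>\gamma_r(Z)$, there are $(x_n,y_n)\in\operatorname{gph}G$ and $b_n\in Y$ such that $x_n\to\bar x$, $t_n:=d(x_n,Z)>0$ and*
$$\|b_n\|=ct_n^r,\qquad0<\|y_n-b_n\|=O(t_n^r),\qquad\frac{d(x_n,G^{-1}(b_n))}{\|y_n-b_n\|}\to\infty.$$
*In particular, if $G$ is subregular, then $\gamma_r(Z)\ge0$.*

*(ii). If $0\le\gamma_r(Z)<\infty$, there is $h\in\mathcal H(Z)$ with $|h|_{r,Z}=\gamma_r(Z)$ such that $G+h$ is not subregular.*

*(iii). Suppose that $\gamma_r=0$, $r$ is an integer, and $X$ is a Hilbert space or is finite dimensional. Then, for $Z=\{\bar x\}$, this $h$ can be chosen of class $C^r$, with all derivatives up to order $r$ vanishing at $\bar x$.*

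*Proof.* (i). Take an $r$-critical sequence with $-\langle y_n^*,y_n\rangle/t_n^r\to a<c$. Choose unit vectors $v_n$ with $\langle y_n^*,v_n\rangle\to1$, and put $b_n=-ct_n^rv_n$. Then $\langle y_n^*,y_n-b_n\rangle/t_n^r\to c-a>0$ and $\|y_n-b_n\|=O(t_n^r)$, so Lemma 5(i) applies. If $\gamma_r(Z)<0$, the choice $c=0$ shows that $G$ is not subregular.

(ii). Put $c_k=\gamma_r(Z)+2^{-k}$. For $k=1,2,\dots$ select one sufficiently late term of the sequence given by (i) for $c_k$. Relabelling it $(x_k,y_k,b_k)$, with $t_k=d(x_k,Z)$, we can arrange that $\|b_k\|=c_kt_k^r$ and
$$0<k\|y_k-b_k\|\le\min\Big\{d(x_k,G^{-1}(b_k)),\frac{t_k}{4k}\Big\},\qquad\|x_{k+1}-\bar x\|<\frac{t_k}4. \tag{14}$$
In particular $t_{k+1}<t_k/4$.

The ball $B_k=B(x_k,t_k/(2k))$ has distance at least $t_k/2$ from $Z$. All $B_j$ with $j>k$ lie in $B(\bar x,3t_k/8)$. Hence these balls are disjoint. Let $\theta:X\to[0,1]$ be Lipschitz, equal to $1$ on $B(0,\frac12)$ and to $0$ outside $B(0,1)$. Define
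$$h(x)=-\sum_{k\ge1}\theta\Big(\frac{2k(x-x_k)}{t_k}\Big)b_k.$$

The $k$th term has Lipschitz constant $O(kt_k^{r-1})$, and these constants are summable. Only terms of index greater than $k$ are nonzero on $B(\bar x,t_k/2)$. Thus $h\in\mathcal H(Z)$.

On $B_k$ the ratio $\|h(x)\|/d(x,Z)^r$ is at most $c_k(1-\frac1{2k})^{-r}$, and at $x_k$ it equals $c_k$. So $|h|_{r,Z}=\gamma_r(Z)$.

Finally, $h=-b_k$ on $B(x_k,t_k/(4k))$. Therefore $y_k-b_k\in(G+h)(x_k)$, while (14) gives
$$d(x_k,(G+h)^{-1}(0))\ge k\|y_k-b_k\|>0.$$
So $G+h$ is not subregular.

(iii). Take $\theta$ of class $C^\infty$ with bounded derivatives. Then $h$ is smooth off $\bar x$, and $\|D^jh\|=O(2^{-k}k^jt_k^{r-j})$ on $B_k$. Hence $D^jh(x)=o(\|x-\bar x\|^{r-j})$ for $0\le j\le r$. Induction on $j$ gives the assertion. □

*Proof of Theorem 8.* Assume $(T_r)$ and (12). By Lemma 9 with $c=0$, every $r$-feasible sequence satisfies
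$$d(x_n,S)=O(\|x_n-\bar x\|^r)=o(\|x_n-\bar x\|).$$
So $\bar x$ is not isolated in $S$, and $\mathcal C\subset T(S,\bar x)$ if $\mathcal C$ is a line. The last assertion of Lemma 9 and Theorem 2(i) show that $G$ is subregular. We return to the rest of part 1 after proving parts 2–4.

2. As $G$ is not strongly subregular, there are solutions $x_n\to\bar x$ different from $\bar x$. They form an $r$-feasible sequence. By Proposition 6, every unit vector of $\mathcal C$ is the direction of such a sequence. Thus $(T_r)$ holds, and Lemma 10(i) gives $\gamma_r\ge0$.

3. Let $h\in\mathcal H$ with $|h|_r<\infty$. The system $G+h=(g+h)-F$ satisfies Assumptions 1 and 2. It has the same $A$, the same $\mathcal C$ and the same $r$-feasible sequences as $G$. Its $r$-critical sequences are exactly the sequences
$$(x_n,\,y_n+h(x_n),\,x_n^*,\,y_n^*)$$
for which $(x_n,y_n,x_n^*,y_n^*)$ is $r$-critical for $G$. Passing to $G+h$ therefore increases the lower limit in (12) by at most $|h|_r$.

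If $|h|_r<\gamma_r$, then $G+h$ satisfies (12), and it satisfies $(T_r)$ by part 2. It is subregular by the first paragraph of this proof. Lemma 10(ii) gives the second assertion.

4. By the same observation, $(T_r)$ and (12) pass from $G$ to $G+h$ when $|h|_r=0$, so $G+h$ is subregular. Conversely, suppose that all these systems are subregular. Taking $h=0$, part 2 gives $(T_r)$ and $\gamma_r\ge0$. Part 3 excludes $\gamma_r=0$. Hence $\gamma_r>0$, which implies (12). This also proves the claim $\gamma_r>0$ in part 1.

It remains to consider (13). It fails for $c>\gamma_r$ by Lemma 10(i). Let $0\le c<c'<\gamma_r$, so that Lemma 9 applies with $c'$. Suppose that (13) fails for $c$. Then there are $x_n\to\bar x$, $y_n\in G(x_n)$ and $b_n$ with
$$\|b_n\|\le ct_n^r,\qquad d(x_n,G^{-1}(b_n))>n\rho_n,$$
where $t_n=\|x_n-\bar x\|$ and $\rho_n=\|y_n-b_n\|$. Necessarily $t_n>0$. Lemma 9 with $m=c+1$ shows that $\rho_n>t_n^r$ for large $n$. Hence $\|y_n\|+\|b_n\|=O(\rho_n)$.

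We claim that, along a subsequence, there are $p_n\in S$ with
$$\|p_n-\bar x\|/t_n\to1,\qquad\|p_n-x_n\|=O(\rho_n).$$
If $\rho_n=o(t_n)$, this follows from subregularity. Otherwise we may assume $t_n=O(\rho_n)$. Choose $z_n\to\bar x$ in $S\setminus\{\bar x\}$, and pass to a subsequence of $(x_n)$ with $t_n\le\|z_n-\bar x\|$. Let $q_n\in[\bar x,z_n]$ have distance $t_n$ from $\bar x$. The function $f$ of Lemma 3 satisfies $f(q_n)=o(t_n)$ by (3), and it has an error bound at $\bar x$. So there are $p_n\in S$ with $\|p_n-q_n\|=o(t_n)$, which proves the claim.

For large $n$ we have $\|b_n\|\le c'\|p_n-\bar x\|^r$. Lemma 9 at $(p_n,0)$ gives $d(p_n,G^{-1}(b_n))=O(\|b_n\|)$. Hence $d(x_n,G^{-1}(b_n))=O(\rho_n)$, a contradiction. □

Condition (12) fails at every order if some singular sequence has $y_n=0$ and $x_n\ne\bar x$. The relative version allows such degenerate solutions, provided they lie in $Z$.

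**Theorem 11** *Let Assumptions 1 and 2 hold, and let $r>1$. Let $Z\subset S$ be a closed set containing $\bar x$ and tangent to a closed subspace $M$ at $\bar x$. Suppose that $\mathcal C$ contains two vectors separated modulo $M$.*

*1. If two $r$-feasible sequences have directions separated modulo $M$, and $\gamma_r(Z)>0$, then $G$ is subregular.*

*2. If $G$ is subregular, two such sequences exist and $\gamma_r(Z)\ge0$. Moreover, $G+h$ is subregular for all $h\in\mathcal H(Z)$ with $|h|_{r,Z}<\gamma_r(Z)$. If $\gamma_r(Z)<\infty$, this fails for some $h\in\mathcal H(Z)$ with $|h|_{r,Z}=\gamma_r(Z)$.*

*Proof.* 1. By (4), an $r$-feasible sequence with direction $u\notin M$ satisfies $\|x_n-\bar x\|=O(d(x_n,Z))$. Lemma 9 then gives $d(x_n,S)=O(\|x_n-\bar x\|^r)$, so $u\in T(S,\bar x)$. Apply the last assertion of Lemma 9 and Theorem 2(ii).

2. The first assertion follows from Proposition 6 and Lemma 10(i). A perturbation $h\in\mathcal H(Z)$ with $|h|_{r,Z}<\infty$ keeps $Z$ in the solution set and preserves $\mathcal C$ and the $r$-feasible sequences. On critical sequences it replaces $y_n$ by $y_n+h(x_n)$, so it lowers $\gamma_r(Z)$ by at most $|h|_{r,Z}$. Part 1 and Lemma 10(ii) finish the proof. □

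We now compare Theorem 8 with [16]. Conditions (a)–(c) below are the hypotheses of [16, Theorem 13, part 1], with the smoothness requirements slightly relaxed. Here $\sigma$ denotes a support function, $\mathcal S_X$ the unit sphere and $\mathcal B_X$ the closed unit ball.

**Proposition 12** *Let $E$ be convex, and assume the following.*

*(a) $g(x)-g(\bar x)-A(x-\bar x)=O(\|x-\bar x\|^2)$. Moreover, $2t^{-2}[g(\bar x+tu)-g(\bar x)-tAu]$ has a limit $g''(\bar x;u)$ as $t\downarrow0$, uniformly in $u\in\mathcal C\cap\mathcal S_X$.*

*(b) $CG$ is metrically subregular at $(0,0)$.*

*(c) There are $\xi\ge0$ and sets $\mathcal A(u)\subset X\times Y$ such that*
$$d\big(\bar e+t(u,Au)+\tfrac12t^2w,\ E+t^2\xi(I,A)\mathcal B_X\big)=o(t^2) \tag{15}$$
*uniformly in $u\in\mathcal C\cap\mathcal S_X$ and $w\in\mathcal A(u)$. In addition,*
$$\liminf_{n\to\infty}\ \sup_{u\in\mathcal C\cap\mathcal S_X}\{\langle y_n^*,g''(\bar x;u)\rangle-\sigma_{\mathcal A(u)}(e_n^*)\}<0 \tag{16}$$
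*whenever $e_n^*=(x_n^*,y_n^*)$ satisfies $\|y_n^*\|=1$, $\|x_n^*+A^*y_n^*\|\to0$ and $\sigma_E(e_n^*)-\langle e_n^*,\bar e\rangle\to0$.*

*Then either $G$ is strongly subregular, or the hypotheses of Theorem 8, part 1, hold with $r=2$.*

*Proof.* Put $q(x)=g(x)-g(\bar x)-A(x-\bar x)$. By convexity, $y\in G(x)$ implies $y-q(x)\in CG(x-\bar x)$. By (b) and homogeneity, there is $\kappa$ with
$$d(x-\bar x,\mathcal C)\le\kappa(\|y\|+\|q(x)\|)\quad\text{for }y\in G(x). \tag{17}$$
If $\mathcal C=\{0\}$, this gives strong subregularity. Assume $\mathcal C\ne\{0\}$, so that $G$ is not strongly subregular.

For a singular sequence put $e_n=(x_n,g(x_n)-y_n)$. Then $\sigma_E(e_n^*)=\langle e_n^*,e_n\rangle$ and $e_n\to\bar e$, so (16) applies. If the sequence is $2$-critical and $t_n=\|x_n-\bar x\|$, then (17) gives
$$x_n=\bar x+t_nu_n+a_n,\qquad u_n\in\mathcal C\cap\mathcal S_X,\quad a_n=O(t_n^2).$$
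By (a) and Assumption 1,
$$e_n=\bar e+t_n(u_n,Au_n)+(a_n,Aa_n)+\big(0,\tfrac12t_n^2g''(\bar x;u_n)-y_n\big)+o(t_n^2).$$
Since $x_n^*+A^*y_n^*\to0$, we have $\langle e_n^*,(a_n,Aa_n)\rangle=o(t_n^2)$, and (15) yields
$$\langle e_n^*,\bar e+t_n(u_n,Au_n)\rangle+\tfrac12t_n^2\sigma_{\mathcal A(u_n)}(e_n^*)\le\langle e_n^*,e_n\rangle+o(t_n^2).$$
Combining these relations,
$$2\langle y_n^*,y_n\rangle/t_n^2\le\langle y_n^*,g''(\bar x;u_n)\rangle-\sigma_{\mathcal A(u_n)}(e_n^*)+o(1).$$
So (16) implies (12).

It remains to check $(T_2)$. If a singular sequence exists, (16) forces every $\mathcal A(u)$ to be nonempty. Then (15) gives points $(x_t,z_t)\in E$ within $O(t^2)$ of $\bar e+t(u,Au)$. They satisfy $g(x_t)-z_t=O(t^2)$, so every $u\in\mathcal C\cap\mathcal S_X$ is the direction of a $2$-feasible sequence.

If no singular sequence exists, Lemma 5(ii) with $b_n=0$ and $k_n=n$ shows that $G$ is subregular. Then $(T_2)$ follows from Theorem 8, part 2. □

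**Corollary 13** *Let $X$ be a Hilbert space or finite dimensional, let $r\ge2$ be an integer, and let $g$ be $C^r$ near $\bar x$. Under Assumption 2, the following are equivalent.*

*(i). $\tilde g-F$ is subregular for every mapping $\tilde g$ that is $C^r$ near $\bar x$ and has the same derivatives of orders $0,\dots,r$ at $\bar x$ as $g$.*

*(ii). Either $G$ is strongly subregular, or $(T_r)$ and (12) hold.*

*Proof.* Near $\bar x$, the difference $\tilde g-g$ agrees with some $h\in\mathcal H$ with $|h|_r=0$. Strong subregularity is the estimate $\|x-\bar x\|\le\tau d(0,G(x))$ near $\bar x$, and it survives the addition of a term $o(\|x-\bar x\|)$. Together with Theorem 8, part 4, this shows that (ii) implies (i).

Suppose that (i) holds and $G$ is not strongly subregular. Theorem 8, part 2, gives $(T_r)$ and $\gamma_r\ge0$, and Lemma 10(iii) excludes $\gamma_r=0$. □

In finite dimensions, the second order condition separates the Hessian of $g$ from the geometry of $F$. Let $\mathcal K$ be the set of $(u,w,y^*)\in\mathcal S_X\times Y\times\mathcal S_{Y^*}$ for which there are $t_n\downarrow0$, $(u_n,w_n)\to(u,w)$ and $e_n^*\to(-A^*y^*,y^*)$ with
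$$e_n:=\bar e+t_n(u_n,Au_n)+\tfrac12t_n^2(0,w_n)\in E,\qquad e_n^*\in N(E,e_n).$$

**Corollary 14** *Let $X,Y$ be finite dimensional, let Assumption 2 hold, and let $g$ be twice differentiable at $\bar x$ with $Q=D^2g(\bar x)$. Suppose that $\mathcal C\ne\{0\}$. If $G$ is subregular, then $(T_2)$ holds and*
$$\langle y^*,Q(u,u)\rangle\le\langle y^*,w\rangle\quad\text{for all }(u,w,y^*)\in\mathcal K. \tag{18}$$
*If $(T_2)$ holds and all the inequalities (18) are strict, then $G$ is subregular. Moreover,*
$$\gamma_2=\tfrac12\inf_{(u,w,y^*)\in\mathcal K}\langle y^*,w-Q(u,u)\rangle.$$
*For fixed $F$, $\bar e$ and $A$, the sufficient condition is also necessary whenever $Q$ lies outside a closed set of Lebesgue measure zero.*

*Proof.* For a $2$-critical sequence, put $t_n=\|x_n-\bar x\|$ and write $(x_n,g(x_n)-y_n)$ in the form $e_n$ above. Taylor's formula gives
$$y_n/t_n^2=\tfrac12(Q(u_n,u_n)-w_n)+o(1).$$
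So $(u_n,w_n,y_n^*)$ is bounded, and its cluster points lie in $\mathcal K$. Conversely, each point of $\mathcal K$ arises from a $2$-critical sequence after normalizing $e_n^*$. This proves the formula for $\gamma_2$, and Theorem 8 gives both implications.

The symmetric bilinear maps satisfying (18) form a closed convex set that depends only on $F$, $\bar e$ and $A$. Each functional $Q\mapsto\langle y^*,Q(u,u)\rangle$ is nonzero, so all the inequalities are strict at interior points. The boundary of a convex set has measure zero. □

**Example 15** Let $X=\mathbb R^3$ be Euclidean, $Y=\mathbb R$, $\bar x=0$, and
$$F(x)=[\varphi(x),\infty),\qquad\varphi(x)=\max\{|x_3|,\ |x_1|^{3/2}-x_2\}.$$
System (2) reads $\varphi(x)\le g(x)$. Let $g(0)=0$ and $A=0$. Then $\mathcal C=\{u:u_3=0,\ u_2\ge0\}$, which is not a line.

Normals to $E$ with $|y^*|=1$ occur at the points $(x,\varphi(x))$ and have the form $(x^*,-1)$, $x^*\in\partial\varphi(x)$. Outside $D:=\varphi^{-1}(0)$ they satisfy $|x_2^*|+|x_3^*|=1$, while $0\in\partial\varphi(x)$ on $D$. So $\gamma_r$ is the infimum of the finite cluster values of $g(x)/\|x\|^r$ as $x\to0$ in $D\setminus\{0\}$.

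(a) For $g=x_1^2+x_2^2$, the points $(0,t,0)$, $t>0$, are solutions and $\gamma_2=1$. Thus $G$ is subregular, with second order radius exactly $1$.

For the critical direction $u=(1,0,0)$, the distance from $(tu,0)$ to $E$ has order $t^{3/2}$. Hence (15) forces $\mathcal A(u)=\emptyset$, and (16) fails for $e_n^*=(0,-1)$. The bounded curvature hypothesis of [16, Theorem 13, part 2] fails as well, since $d(0,F(tu))/t^2\to\infty$.

(b) Let $g=x_2^2+ax_1^3+o(\|x\|^3)$ be of class $C^3$. The points $(0,t,0)$ with small $t>0$ are again solutions. Now $\gamma_2=0$, so the second order test is inconclusive.

On $D$ one has $x_2^2\ge|x_1|^3$, and $g(x)=O(\|x\|^3)$ forces $|x_1|/\|x\|\to1$. Thus $\gamma_3\ge1-|a|$, and the curve $x_2=|x_1|^{3/2}$, $x_3=0$, gives equality. The system is subregular for $|a|<1$ and is not subregular for $|a|>1$.

(c) Add a variable $x_4$ on which $\varphi$ does not depend, and take $g=(1+x_4)(x_1^2+x_2^2)$. The points of the $x_4$-axis violate (12) for every $r$. Let $Z=M$ be this axis. Then $\gamma_2(Z)=1$, and the rays through $(0,1,0,0)$ and $(1,1,0,0)$ consist of solutions near $0$. Theorem 11 gives subregularity.

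**Example 16** The requirement of two directions in $(T_r)$ cannot be dropped. Let $X=Y=\mathbb R$, $\bar x=0$, $F\equiv[0,\infty)$ and $g(x)=-x^3$. Then $\mathcal C=\mathbb R$ and $S=(-\infty,0]$, so a $4$-feasible sequence exists. Singular sequences have $y_n=-x_n^3$, so none is $4$-critical and $\gamma_4=+\infty$. Yet $d(x,S)=x$ and $d(0,G(x))=x^3$ for $x>0$, so $G$ is not subregular.
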